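\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}

\begin{document}
\title{Tight ETH Bounds for Necessary Single-agent Stability in Hedonic Games with Strangers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Tight ETH Bounds for Hedonic Games with Strangers}
\institute{}
\maketitle

\begin{abstract}
We determine how fast one can decide whether a friend- or enemy-oriented hedonic game with strangers has a necessarily Nash, individually, or contractually individually stable partition.
Without strangers, an individually stable partition of a friend-oriented game always exists.
We prove that with a single one-sided stranger relation, deciding necessary existence among $n$ agents requires $n^{\Omega(n)}$ time under the Exponential Time Hypothesis (ETH).
Trying all partitions is thus optimal up to a constant in the exponent.
For symmetric friend-oriented games the problem is in P if each agent has at most one stranger, is NP-complete with two stranger pairs, and under ETH requires $n^{\Omega(n)}$ time with $n^\varepsilon$ stranger pairs, for any fixed $\varepsilon>0$.
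For enemy-oriented games, all three notions can be decided in $2^{O(n)}$ time.
Together with the polynomial cases of Schlueter and Yokoo, this classifies all twelve existence problems, four of which were not known to be in P or NP-hard.
\end{abstract}

\section{Introduction}

People are often put into teams before they have all met.
An organizer would like the teams to last however the new acquaintances turn out.
Schlueter and Yokoo model this with friend- and enemy-oriented hedonic games with \textit{strangers} (FOHGS and EOHGS), in which each stranger later turns into a friend or an enemy \cite{SY}.
A partition is \textit{necessarily} stable if it is stable in every such outcome.

For deviations by one agent they study necessary Nash, individual, and contractual individual stability (N-NS, N-IS, N-CIS).
With two orientations, and with symmetric or asymmetric relations, this gives twelve existence problems.
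They place three in P, show that five are NP-complete, and leave four unclassified.
They also verify all three notions in polynomial time, so each problem can be solved in $n^{O(n)}$ time by trying every partition of the $n$ agents.

We ask how far these results can be improved.
The polynomial cases might extend to symmetric N-IS, hardness might need many strangers, and exhaustive search might give way to a $2^{O(n)}$ algorithm, as it does for graph coloring.
Table~\ref{tab} summarizes the answers.

\begin{table}
\centering
\caption{Time needed to decide existence. Lower bounds assume ETH. The entries P are from \cite{SY}. All other entries are NP-complete; a star marks those for which this is new.}
\label{tab}
\begin{tabular}{l@{\qquad}c@{\qquad}c@{\qquad}c}
\hline
 & N-NS & N-IS & N-CIS\\
\hline
symmetric FOHGS & P & $n^{\Theta(n)}\,{}^\star$ & P\\
asymmetric FOHGS & $n^{\Theta(n)}$ & $n^{\Theta(n)}$ & $n^{\Theta(n)}$\\
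symmetric EOHGS & $2^{\Theta(n)}\,{}^\star$ & $2^{\Theta(n)}\,{}^\star$ & P\\
asymmetric EOHGS & $2^{\Theta(n)}$ & $2^{\Theta(n)}$ & $2^{\Theta(n)}\,{}^\star$\\
\hline
\end{tabular}
\end{table}

Our main results concern N-IS in FOHGS.
With no strangers the answer is always yes.
If just one agent is unsure about one other agent, then ETH rules out $n^{o(n)}$ time.
In symmetric games the deciding quantity is the number $\lambda$ of edges on a longest path of strangers.
The problem is in P for $\lambda\le1$ and NP-complete for $\lambda=2$.
It can be solved in $n^{o(n)}$ time when $\lambda=n^{o(1)}$, but under ETH not when $\lambda$ may be as large as $n^\varepsilon$.

An $n^{\Omega(n)}$ bound needs a reduction in which a typical agent carries $\Omega(\log n)$ bits between coalitions, although relations take only three values.
We carry these bits in friend counts and coalition sizes.
In enemy-oriented games, an agent who is free to leave must be among friends only, so these two numbers determine each other.
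This leads to our $2^{O(n)}$ algorithm.

\section{Related Work}

Dimitrov et al. introduced friend- and enemy-oriented hedonic games without strangers (FOHG and EOHG) \cite{DBHS}.
They showed that the strongly connected components of a FOHG form a strictly core stable partition, which is therefore individually stable.
Bogomolnaia and Jackson showed that symmetric additively separable games always have Nash stable partitions \cite{BJ}.
Brandt et al. proved that Nash existence is NP-complete for asymmetric FOHG and EOHG \cite{BBT}, and Chen et al. refined this for restricted graphs \cite{CCRS}.

The closest work is that of Schlueter and Yokoo \cite{SY}.
They prove NP-completeness of N-IS existence for asymmetric FOHGS and EOHGS, and of N-CIS existence for asymmetric FOHGS.
Their statements do not bound the number of strangers or give superexponential lower bounds.
Kerkmann et al. study possible and necessary stability for a different, ordinal kind of uncertainty \cite{K}.
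Igarashi et al. show that it is NP-hard to find individually stable partitions of symmetric FOHG that survive the loss of one agent \cite{IOSY}.

Hanaka and Lampis proved that, under ETH, Nash existence in additively separable games cannot be decided with parameter dependence $(p\Delta)^{o(p\Delta)}$, where $p$ is the pathwidth and $\Delta$ the maximum degree \cite{HL}.
Their reduction also has agents that check consistency by comparing sums, using exponentially large weights.
Our bounds are in terms of the number of agents, and we have no such weights.

We borrow three tools.
Cygan et al. proved an $n^{\Omega(n)}$ bound for subgraph isomorphism, and we follow them in guessing how often each value occurs \cite{C}.
Our Lemma~\ref{lem:tests} is a form of Chv\'atal's bound for Mastermind \cite{Ch}; Bonamy et al. and Knop et al. used related detecting families in ETH reductions \cite{B,KPW}.
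We route information as in a Bene\v{s} network \cite{Be}.

\section{Preliminaries}

Let $N$ be a set of $n$ agents.
For a partition $\gamma$ of $N$ into coalitions, $\gamma(i)$ is the coalition of agent $i$.

\begin{definition}
\cite{SY} In a \textbf{game with strangers}, each agent $i$ divides the other agents into friends $F_i$, enemies $E_i$, and strangers $S_i$.
A \textbf{resolution} turns each stranger relation into friendship or enmity.
An agent's utility is then the sum of its values for the other members of its coalition.
Friends and enemies are worth $n$ and $-1$ in a \textbf{FOHGS}, and $1$ and $-n$ in an \textbf{EOHGS}.
The game is \textbf{symmetric} if all relations are mutual.
\end{definition}

Following \cite{SY}, ``asymmetric'' means that symmetry is not required.
In a FOHGS, agents compare coalitions first by their number of friends and then by their number of enemies, whatever the value of $n$.

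\begin{definition}
\cite{BJ,SY} Fix a resolution and a partition $\gamma$.
A \textbf{move} takes an agent $i$ to some $D\in\gamma\cup\{\emptyset\}$ with $i\notin D$.
It is \textbf{profitable} if $i$ strictly prefers $D\cup\{i\}$ to $\gamma(i)$, and \textbf{accepted} if no member of $D$ regards $i$ as an enemy.
Agent $i$ is \textbf{held} if a member of $\gamma(i)$ regards $i$ as a friend.
The partition is \textbf{NS} if no move is profitable, \textbf{IS} if no accepted move is profitable, and \textbf{CIS} if only held agents have profitable accepted moves.
It is \textbf{N-X} if it is X under every resolution.
\end{definition}

One resolution suffices, as in \cite[Proposition 5 and Theorem 2]{SY}.

\begin{lemma}
\label{lem:worst}
Let $r^*$ make strangers enemies when they share a coalition of $\gamma$, and friends otherwise.
For X $\in\{$NS, IS, CIS$\}$, the partition $\gamma$ is N-X if and only if it is X under $r^*$.
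\end{lemma}

\begin{proof}
When any resolution is replaced by $r^*$, profitable moves stay profitable, accepted moves stay accepted, and no agent becomes held.
\qed
\end{proof}

We always evaluate a partition under $r^*$.
In particular, all our problems are in NP and can be solved in $n^{O(n)}$ time.

ETH states that, for some $\delta>0$, 3-SAT on $\nu$ variables cannot be solved in $O(2^{\delta\nu})$ time.
It rules out $2^{o(\nu)}$ time for 3-SAT with $\nu$ variables and clauses in total, and for Clique on $\nu$ vertices \cite{IPZ}.
It does the same for 3-Coloring on $\nu$-vertex graphs of maximum degree four \cite[Lemma 1]{C}.

\subsection{New Definitions}

\begin{definition}
In a symmetric FOHGS, the \textbf{threshold} of $i\in C$ is
\[
t_i(C)=\begin{cases}|F_i\cap C|+1 & \text{if } C\setminus\{i\}\subseteq F_i,\\ |F_i\cap C| & \text{otherwise.}\end{cases}
\]
Agent $i$ \textbf{deviates} to $D\in\gamma\cup\{\emptyset\}$ if $i\notin D$, $D\cap E_i=\emptyset$, and $|D|\ge t_i(\gamma(i))$.
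The \textbf{stranger graph} joins each pair of strangers by an edge.
\end{definition}

\begin{lemma}
\label{lem:threshold}
A partition of a symmetric FOHGS is N-IS if and only if no agent deviates.
\end{lemma}

\begin{proof}
A move of $i$ to $D$ is accepted exactly when $D\cap E_i=\emptyset$, and it then gives utility $n|D|$.
The present utility is $nf-e$, where $f=|F_i\cap\gamma(i)|$ and $0\le e<n$ counts the other members of $\gamma(i)$ outside $F_i$.
So the move is profitable exactly when $|D|>f$, or $|D|=f$ and $e>0$.
\qed
\end{proof}

\begin{definition}
A \textbf{guard} on a set $R$ of agents is a pair $(t,Y)$ with $t\ge1$ and $Y\subseteq R$.
A partition of $R$ \textbf{obeys} it if every coalition of size at least $t$ meets $Y$.
\end{definition}

\section{Algorithms for Necessary Stability Existence}

We begin with a rule that identifies coalitions of an N-IS partition.

\begin{lemma}
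\label{lem:force}
Let $\gamma$ be an N-IS partition of a symmetric FOHGS, let $R$ be a union of its coalitions, and let $i\in R$.
Suppose $D\in\gamma\cup\{\emptyset\}$ is disjoint from $R$ and from $E_i$.
Then $|F_i\cap R|\ge|D|$, and if equality holds then $\gamma(i)=\{i\}\cup(F_i\cap R)$.
\end{lemma}

\begin{proof}
We have $|D|+1\le t_i(\gamma(i))\le|F_i\cap R|+1$.
The second inequality is tight only for the stated coalition.
\qed
\end{proof}

\begin{theorem}
\label{thm:alg}
Consider symmetric FOHGS in which every path of the stranger graph has at most $\lambda$ edges.
N-IS existence can be decided in polynomial time if $\lambda\le1$, and in $(3\lambda)^n n^{O(1)}$ time otherwise.
\end{theorem}

The proof applies Lemma~\ref{lem:force} exhaustively and can be found in Appendix A.
For EOHGS, no restriction on strangers is needed to beat exhaustive search.

\begin{theorem}
\label{thm:eoalg}
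N-NS, N-IS, and N-CIS existence for asymmetric EOHGS can be decided in $8^n n^{O(1)}$ time.
\end{theorem}

The proof builds the coalitions in order of size; see Appendix A.

\section{Hardness of Necessary Stability Existence}

Our first step shows that a path of strangers can enforce guards.

\begin{lemma}
\label{lem:ladder}
Let $H$ be a symmetric FOHG on $R$.
Suppose some guards on $R$ are given distinct indices in $\{2,\dots,L\}$, where the index $j$ of a guard $(t,Y)$ satisfies $j=t$ or $j\ge t+2$.
One can construct in polynomial time a symmetric FOHGS on $R\cup D_1\cup\dots\cup D_L$, with $|D_j|=j$, such that:
\begin{enumerate}
\item the stranger pairs form a path $c_1,\dots,c_L$ with $c_j\in D_j$;
\item the N-IS partitions are exactly the partitions $\{D_1,\dots,D_L\}\cup\gamma$, where $\gamma$ is an IS partition of $H$ that obeys all guards.
\end{enumerate}
\end{lemma}

We call the result a \textbf{ladder game} and $c_j$ the \textbf{center} of $D_j$.

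\begin{proof}
Keep the relations of $H$.
Make $c_j$ a friend of the rest of $D_j$.
For $j\ge2$, make it a stranger of $c_{j-1}$ and a friend of the rest of $D_{j-1}$.
For a guard $(t,Y)$ with index $j$, choose $g\in D_j\setminus\{c_j\}$ and make $g$ a friend of all of $R\setminus Y$.
If $j=t$, make $g$ a friend of all other members of $D_j$.
Otherwise make it a friend of exactly $t-1$ of the $j-2$ other non-centers of $D_j$.
In both cases $t_g(D_j)=t$.
All remaining pairs are enemies.

Put $D_0=\emptyset$, and suppose an N-IS partition contains $D_1,\dots,D_{j-1}$.
Agent $c_j$ has no enemy in $D_{j-1}$, and its only friends outside these coalitions are the other $j-1$ members of $D_j$.
By Lemma~\ref{lem:force} the partition contains $D_j$.
So every N-IS partition contains $D_1,\dots,D_L$.

Now consider any partition that contains $D_1,\dots,D_L$.
All their members have positive thresholds, so none deviates to $\emptyset$.
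An agent who deviates to $D_j$ is not an enemy of $c_j$, so it is $c_{j+1}$ or lies in $D_{j-1}$.
The former has threshold $j+1$.
The latter is an enemy of every non-center of $D_j$, and one exists because $j\ge2$ in this case.
So nobody deviates to $D_j$.
An agent outside $R$ deviates to a coalition $C\subseteq R$ exactly when it is the agent $g$ of a guard $(t,Y)$ with $|C|\ge t$ and $C\cap Y=\emptyset$.
The remaining deviations are those of $H$.
\qed
\end{proof}

A ladder with three centers shows that the polynomial case of Theorem~\ref{thm:alg} cannot be extended to $\lambda=2$ unless P $=$ NP.

\begin{theorem}
\label{thm:two}
N-IS existence is NP-complete for symmetric FOHGS with two stranger pairs.
\end{theorem}

\begin{proof}
Use Lemma~\ref{lem:ladder} with $L=3$ and the single guard $(3,\emptyset)$.
We then need an IS partition of $H$ into singletons and pairs.
Each pair must consist of friends, its members have threshold 2, and singletons have threshold 1.
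Such partitions are therefore the maximal matchings of the friendship graph that use no edge of a triangle.

We reduce from 3-SAT.
For each variable $x$, create a path $x,v_x,\bar x$.
For each clause, create three occurrence vertices and two helpers, each helper adjacent to all three occurrences.
Join each occurrence $o$ to its literal, and add a vertex $p_o$ adjacent to both of them and to a new leaf $p'_o$.
The edges in no triangle are the path edges, the helper edges, and the edges $p_op'_o$.

In a matching of the required kind, each clause has an unmatched occurrence.
By maximality its literal is matched, necessarily to $v_x$.
Setting the matched literals to true thus satisfies the formula.
Conversely, given a satisfying assignment, match each $v_x$ to its true literal and each $p_o$ to $p'_o$.
In each clause, leave one true occurrence unmatched and match the other two to the helpers.
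No two unmatched vertices are adjacent.
\qed
\end{proof}

With a longer ladder, no algorithm substantially improves on exhaustive search.

\begin{theorem}
\label{thm:main}
Assume ETH and fix $\varepsilon>0$.
N-IS existence for symmetric FOHGS cannot be decided in $n^{o(n)}$ time, even for ladder games with at most $n^\varepsilon$ stranger pairs.
\end{theorem}

The proof is in Appendix B.
It stores a 3-coloring of a $\nu$-vertex graph in coalitions with $O(\nu/\log\nu)$ agents in total.
Guards check the constraints within a coalition.
To check that two coalitions store the same data, we place \textit{listeners} in both, whose friend counts are hash values of that data.
Each listener is tempted by a third coalition, and the size of that coalition is a lower bound on its hash value.
A counting argument makes all these lower bounds tight, so that corresponding hash values agree.

Once symmetry is dropped, one stranger relation can replace the entire path.

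\begin{theorem}
\label{thm:one}
For asymmetric FOHGS with exactly one ordered stranger pair, N-IS existence is NP-complete, and under ETH it cannot be decided in $n^{o(n)}$ time.
\end{theorem}

\begin{proof}
Let $G$ be a ladder game.
Form $G'$ by making its stranger pairs mutual friends and adding agents $z,a,b$.
Agent $z$ regards $a$ as a stranger.
Agent $a$ regards $z$ and $b$ as friends.
Agent $b$ regards $a$ and all centers as friends, and every old agent regards $b$ as a friend.
All other new relations are enmity.
Let $n$ be the number of agents in $G'$.

If a partition of the old agents puts the centers in different coalitions, then $r^*$ makes all stranger pairs of $G$ friends.
For such a partition, moves among the old agents are evaluated identically in $G$ and $G'$.

Take an N-IS partition of $G'$.
Agent $z$ has no friend and is therefore alone.
Agent $a$ can join $z$ and obtain utility $n$, which forces the coalition $\{a,b\}$.
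Then $b$ has one friend and is accepted by every coalition of old agents.
Hence no coalition contains two centers, and the old agents form an N-IS partition of $G$.

Conversely, an N-IS partition of $G$ separates the centers by Lemma~\ref{lem:ladder}.
Add the coalitions $\{z\}$ and $\{a,b\}$.
Old agents are refused by $z$ and by $a$.
Agent $z$ is refused by $b$ and by all old agents.
Agents $a$ and $b$ have utility $n$, and have at most one friend in any other coalition.
So the partition is N-IS.
Theorems~\ref{thm:two} and~\ref{thm:main} now give the claims.
\qed
\end{proof}

The other two notions have the same lower bound in asymmetric FOHGS.
Both proofs reuse parts of the proof of Theorem~\ref{thm:main}; see Appendix B.

\begin{theorem}
\label{thm:cis}
Under ETH, N-CIS existence for asymmetric FOHGS cannot be decided in $n^{o(n)}$ time.
\end{theorem}

\begin{theorem}
\label{thm:ns}
Under ETH, N-NS existence for asymmetric FOHGS cannot be decided in $n^{o(n)}$ time, even without strangers.
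\end{theorem}

We now turn to EOHGS and show that Theorem~\ref{thm:eoalg} is tight up to the base of the exponent.

\begin{theorem}
\label{thm:eosym}
For symmetric EOHGS with one stranger pair, N-NS and N-IS existence are NP-complete, and under ETH they cannot be decided in $2^{o(n)}$ time.
\end{theorem}

\begin{proof}
In a symmetric EOHGS both notions say the same thing: every coalition is a clique of friends, and each agent $i$ has an enemy in every other coalition of size at least $|\gamma(i)|$.

Take a Clique instance with vertex set $V$ and target $2\le k\le|V|$, and treat its edges as friendships.
Add a clique $Z$ of $k-1$ agents, an agent $u$ who is a friend of all of $V\cup Z$, and an agent $v$ who is a friend of all of $Z$.
Let $u$ and $v$ be strangers, and let all remaining pairs be enemies.

In a stable partition, each coalition meeting $Z$ lies in $Z\cup\{u,v\}$.
If there were two, a member of $Z$ in the smaller one (either, in case of a tie) would move.
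So there is only one.
If it omitted $v$, then $v$ would be alone and would move to it.
Hence it is $Z\cup\{v\}$, which has size $k$ and contains no enemy of $u$.
Thus $|\gamma(u)|>k$, and $\gamma(u)\setminus\{u\}$ is a clique of size at least $k$ in $V$.

Conversely, suppose such a clique exists.
As in \cite{DBHS}, repeatedly remove a maximum clique from $V$, obtaining $C_1,C_2,\dots$.
Take the coalitions $C_1\cup\{u\},C_2,\dots$ and $Z\cup\{v\}$.
A profitable move by an agent of $V$ would contradict the choice of some $C_j$.
Agent $u$ is in the unique largest coalition.
Members of $Z\cup\{v\}$ have enemies in every other coalition.
\qed
\end{proof}

\begin{theorem}
\label{thm:eocis}
For asymmetric EOHGS, N-CIS existence is NP-complete, and under ETH it cannot be decided in $2^{o(n)}$ time.
\end{theorem}

\begin{proof}
Given a 3-SAT formula, let $W$ consist of all literals and an element $\bot$.
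Let $\mathcal A$ contain $\{x,\bar x\}$ for each variable $x$, and $C\cup\{\bot\}$ for each clause $C$.
The formula is satisfiable exactly when two disjoint subsets of $W$ both meet every set in $\mathcal A$.
Indeed, the true literals and their complement in $W$ are such subsets.
In the other direction, the subset that omits $\bot$ is a satisfying assignment.

The agents are the elements of $W$, two leaders, and an agent $c_A$ for each $A\in\mathcal A$.
The leaders regard all of $W$ as friends.
Agent $c_A$ is a mutual stranger of both leaders and of all of $W\setminus A$.
All other relations are enmity.

The leaders and the agents $c_A$ are never held.
In an N-CIS partition, therefore, each $c_A$ is alone and each leader is together with a subset of $W$ only.
Both subsets meet $A$, since otherwise $c_A$ has a profitable accepted move.

Conversely, split $W$ into two sets that meet every $A\in\mathcal A$, give one to each leader, and leave each $c_A$ alone.
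All elements of $W$ are held.
Each $c_A$ has an enemy in every other coalition.
A leader has utility at least 1, which no move improves.
\qed
\end{proof}

\begin{corollary}
Under ETH, the bounds in Table~\ref{tab} hold.
\end{corollary}

\begin{proof}
The entries P are \cite[Theorems 5 and 7]{SY}.
The other upper bounds come from exhaustive search and Theorem~\ref{thm:eoalg}.
The lower bounds are Theorems~\ref{thm:main}--\ref{thm:eocis}, since symmetric games are a special case of asymmetric games.
\qed
\end{proof}

\section{Conclusions and Future Work}

We showed that, under ETH, each of the twelve existence problems for necessary single-agent stability takes polynomial time, $2^{\Theta(n)}$ time, or $n^{\Theta(n)}$ time.
Among the hard problems, the orientation of the game decides which of the last two applies.
For individual stability in asymmetric FOHGS, one stranger relation separates guaranteed existence from the highest of these levels.

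Some finer questions remain.
We do not know whether the $\lambda^{O(n)}$ bound of Theorem~\ref{thm:alg} is tight for large constant or slowly growing $\lambda$.
Our N-CIS reductions use many strangers, so that notion may be easier with few.
We have also not tried to optimize the constants in the exponents.

\appendix

\section{Appendix A: Section 4 Proofs}

\textbf{Proof of Theorem~\ref{thm:alg}.}
We maintain a family $\mathcal P$ of coalitions that belong to every N-IS partition, and the set $R$ of remaining agents.
Initially $\mathcal P$ is empty.
While some $i\in R$ and $D\in\mathcal P\cup\{\emptyset\}$ satisfy $D\cap E_i=\emptyset$ and $|F_i\cap R|\le|D|$, apply Lemma~\ref{lem:force}.
If the inequality is strict, reject.
Otherwise move $\{i\}\cup(F_i\cap R)$ from $R$ to $\mathcal P$ and call $i$ its center.

A center leaves no friend behind in $R$.
So if $D\ne\emptyset$ in such a step, then $i$ is a stranger of the center of $D$.
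The new coalition has size $|D|+1$.
By induction, the center of a coalition of size $j$ ends a stranger path through centers of coalitions of sizes $1,\dots,j$.
All coalitions in $\mathcal P$ thus have size at most $\lambda+1$.

When the loop ends, reject if an agent outside $R$ deviates to a member of $\mathcal P\cup\{\emptyset\}$.
Otherwise, accept if $R=\emptyset$ or if $\mathcal P\cup\{R\}$ is N-IS.
Suppose neither holds.
No $i\in R$ deviates in $\mathcal P\cup\{R\}$, because $t_i(R)\ge|F_i\cap R|$ and the loop has ended.
Hence some agent $g\notin R$ deviates to $R$.
This agent has no enemy in $R$, and its threshold is some $M+1\le\lambda+1$.
In every N-IS partition, the coalitions inside $R$ therefore have size at most $M$.

If $M\le1$, at most one partition remains to be tested.
Otherwise, try all of the at most $M^n$ assignments of thresholds from $\{1,\dots,M\}$ to $R$.
Call $C\subseteq R$ legal if its members have their assigned thresholds in $C$, none of them deviates to a member of $\mathcal P$, and no other agent, with its known or assigned threshold, deviates to $C$.
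Legality depends only on $C$ and the assignment.
An N-IS partition exists exactly when, for some assignment, $R$ can be partitioned into legal sets.
Dynamic programming over subsets decides this in $3^nn^{O(1)}$ time per assignment.
\qed

\medskip\noindent
\textbf{Proof of Theorem~\ref{thm:eoalg}.}
For CIS, call an agent \textit{free} if it is not held.
For NS and IS, call every agent free.
A free agent who shares a coalition with a non-friend has negative utility and leaves.
If all its partners are friends, its move to $D$ is profitable exactly when $D\cap E_i=\emptyset$ and $|D|\ge|\gamma(i)|$.

Try every candidate $U$ for the set of free agents.
For $A\subseteq N$, call $C\subseteq A$ \textit{$A$-legal} if the following hold:
\begin{enumerate}
\item the members of $C$ who are free in $C$ are exactly those in $U$;
\item each of them regards all other members of $C$ as friends;
\item every $i\in(U\cap A)\setminus C$ has an enemy in $C$ or, for IS and CIS, is refused by $C$.
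\end{enumerate}
A partition is stable with free set $U$ exactly when, for every $k$, its coalitions of size $k$ are $A_k$-legal, where $A_k$ is the union of its coalitions of size at most $k$.
So we seek a chain $\emptyset=A_0\subseteq\dots\subseteq A_n=N$ in which each $A_k\setminus A_{k-1}$ can be partitioned into $A_k$-legal sets of size $k$.

For fixed $k$ and $A$, dynamic programming finds all subsets of $A$ with such a partition in $3^{|A|}n^{O(1)}$ time.
Since $\sum_A3^{|A|}=4^n$, we can list all possible steps of the chain, and search for a complete chain, in $4^nn^{O(1)}$ time.
There are $2^n$ choices of $U$.
\qed

\section{Appendix B: Section 5 Proofs}

\subsection{A Common Starting Point}

\begin{definition}
An instance of \textbf{Linked Words} has $m$ \textbf{bags}, integers $w$ and $s$ with $w\mid s$, and an alphabet $\Sigma$ with $|\Sigma|\le w$.
The positions $1,\dots,s$ are divided into \textbf{slots} of $w$ positions each.
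For each slot there is a perfect matching of the bags.
Each bag forbids some \textbf{patterns} $(p,a,p',a')$, where $p\ne p'$ are positions and $a,a'\in\Sigma$.
A \textbf{solution} gives each bag $\beta$ a string $x^\beta\in\Sigma^s$ such that:
\begin{enumerate}
\item no pattern forbidden by $\beta$ has $x^\beta_p=a$ and $x^\beta_{p'}=a'$;
\item two bags matched for a slot have the same symbols in that slot.
\end{enumerate}
\end{definition}

\begin{lemma}
\label{lem:words}
Fix $\eta>0$.
3-Coloring on $\nu$-vertex graphs of maximum degree four reduces in polynomial time to Linked Words with $s\le m^\eta$, $m=\nu^{\Omega(1)}$, and $ms\log m=O(\nu)$.
\end{lemma}

\begin{proof}
We first recall Bene\v{s} routing \cite{Be}.
Every permutation of $[r]^d$ is a composition of $2d-1$ permutations that change only coordinate $d,d-1,\dots,1,\dots,d$, respectively.
This is clear for $d=1$.
For $d>1$, form a bipartite multigraph with the lines in direction $d$ on each side.
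Each cell gives an edge from its line to the line of its image.
The graph is $r$-regular, so by K\H{o}nig's theorem it has a proper edge coloring with colors $[r]$.
First replace the last coordinate of each cell by its color.
Next use induction, simultaneously for all values of the last coordinate, to bring each cell to its target line.
Finally correct the last coordinate.

Fix an integer $d\ge2+3/\eta$.
Choose the least $b\ge1$ such that $w=4^b$ and $r=bw$ satisfy $r^d\ge4\nu$.
Increasing $b$ by one multiplies $r$ by at most 8, so $r^d=\Theta(\nu)$.
Take $2d$ copies of $[r]^d$, called layers and numbered modulo $2d$.
Each cell will hold one of three colors.
A \textit{word} is a line in direction 1 within a layer.
We read its $r$ colors as $w$ symbols from $\Sigma=\{1,2,3\}^b$.

In layer $0$, reserve four cells of a single word for each vertex, and assign the incident edges to distinct cells among these four.
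In layer $2d-1$, reserve two cells of a single word for each edge.
There is room because $4\mid r$ and $r^d\ge4\nu$.
Choose a permutation of $[r]^d$ that takes the two cells assigned to each edge in layer $0$ to the two cells reserved for it in layer $2d-1$.
Decompose it into steps $\pi_1,\dots,\pi_{2d-1}$ as above, and impose these constraints:
\begin{itemize}
\item the four cells of a vertex have the same color;
\item for $1\le\tau<2d$, each cell of layer $\tau-1$ has the color of its image under $\pi_\tau$ in layer $\tau$;
\item the two cells of an edge in layer $2d-1$ have different colors.
\end{itemize}
They can be met exactly when the graph is 3-colorable.

For each $\tau\in\{1,\dots,2d\}$ choose a direction $\alpha_\tau\ne1$.
For $\tau<2d$, choose it so that $\pi_\tau$ changes no coordinate outside $\{1,\alpha_\tau\}$.
For each plane in directions $1$ and $\alpha_\tau$, create a bag holding copies of the $r$ words of that plane in layer $\tau-1$ and its $r$ words in layer $\tau$.
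The word with coordinates $(\cdot,i_2,\dots,i_d)$ in layer $\tau$ is placed in the slot
\[(\tau\bmod2,\ (i_2+\dots+i_d)\bmod r).\]
Each bag has one word in each of the $2r$ slots.
Each word lies in exactly two bags, in the same slot, and we match those bags for that slot.

Every constraint is a conjunction of conditions on at most two positions of one bag, so it can be written with forbidden patterns.
(A condition on one position is paired with any other position.)
Finally, $m=2dr^{d-2}$ and $s=2r^2/b$.
Thus $s\le r^3\le m^\eta$, $ms=O(\nu/b)$, and $\log m=O(b)$.
\qed
\end{proof}

A \textit{test} is a function $\varphi(x)=|\{p: x_p\in A_p\}|$ on $\Sigma^w$, given by sets $A_1,\dots,A_w\subseteq\Sigma$.

\begin{lemma}
\label{lem:tests}
If $|\Sigma|\le w$, one can find in $2^{O(w^3)}$ time a list of $20w$ tests whose values determine $x\in\Sigma^w$ and sum to $10w^2$ for every $x$.
\end{lemma}

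\begin{proof}
Choose $10w$ tests with independent, uniformly random sets.
If $x$ and $x'$ differ in $h\ge1$ positions, then $\varphi(x)-\varphi(x')$ is the difference of two independent $\mathrm{Bin}(h,1/2)$ variables.
It vanishes with probability $\binom{2h}{h}4^{-h}\le(h+1)^{-1/2}$.
This event depends only on the $h$ positions and the symbols in them.
There are at most $w^{3h}\le(h+1)^{3w}$ choices for these, since $(1+u)^{1/u}$ is decreasing and $h\le w$.
So the tests fail to separate some pair with probability at most $\sum_{h\ge1}(h+1)^{3w-5w}<1$.
Find a separating list by exhaustive search.
Then add, for each test $\varphi$, the test $w-\varphi$ given by the complementary sets.
\qed
\end{proof}

From now on, fix an instance from Lemma~\ref{lem:words} with $\eta\le1/9$ and $\nu$ large.
Number the bags in binary with $\lceil\log_2m\rceil$ bits.
A \textit{probe} is a test from Lemma~\ref{lem:tests} applied to one slot.
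The set $\Phi$ of probes has size $20s$, and
\begin{equation}
\label{eq:sum}
\sum_{\varphi\in\Phi}\varphi(x)=10sw\qquad\text{for all }x\in\Sigma^s.
\end{equation}
Let $\beta^\varphi$ be the bag matched with $\beta$ for the slot of $\varphi$.
Condition 2 of a solution is equivalent to $\varphi(x^\beta)=\varphi(x^{\beta^\varphi})$ for all $\beta$ and $\varphi$.

For each of Theorems~\ref{thm:main}, \ref{thm:cis}, and~\ref{thm:ns}, we construct in $2^{o(m)}$ time a list of games with $O(ms)$ agents each.
The instance will have a solution exactly when some listed game has a partition of the required kind.
Since $ms\log(ms)=O(\nu)$, an $n^{o(n)}$ algorithm would then decide 3-Coloring in $2^{o(\nu)}$ time, contradicting ETH.

To \textit{guess} data means to list a game for each possible value.
We always guess nonnegative integers $\mu(p,a)$ with $\sum_a\mu(p,a)=m$ for each position $p$.
They are meant to count the bags with $x_p^\beta=a$.
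All three constructions contain the following \textit{columns}, each with $m$ agents:
\begin{itemize}
\item one column of \textit{anchors}, one for each bag;
\item for each position $p$, a column with $\mu(p,a)$ \textit{symbol agents} of type $(p,a)$ for each $a\in\Sigma$;
\item for each probe $\varphi$, a column with a \textit{listener} $\ell(\beta,\varphi)$ for each bag $\beta$.
\end{itemize}
A coalition with one agent from each symbol column \textit{spells} a string $x$.
A probe $\varphi$ \textit{counts} type $(p,a)$ if $p$ lies in its slot and $a$ belongs to the corresponding set of its test.
Such a coalition contains exactly $\varphi(x)$ symbol agents counted by $\varphi$.

\subsection{Proof of Theorem~\ref{thm:main}}

Take $\eta=\min\{1/9,\varepsilon/5\}$.
A \textit{comparison} is a pair $j=(\{\beta,\beta^\varphi\},\varphi)$.
Its two listeners are $\ell(\beta,\varphi)$ and $\ell(\beta^\varphi,\varphi)$.
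The set $J$ of comparisons has size $10ms\ge w^4$.
In a solution, $j$ has the value $y_j=\varphi(x^\beta)\in\{0,\dots,w\}$, and $\sum_jy_j=5msw$ by~\eqref{eq:sum}.

\paragraph{Guesses.}
Fix a division of $J$ into $w^4$ chunks, each of size at most $c=2|J|/w^4$.
In addition to $\mu$, guess an assignment of the chunks to $w$ blocks $J_1,\dots,J_w$.
Also guess nonnegative integers $h_{k,y}$, for $1\le k\le w$ and $0\le y\le w$, meant to count the comparisons of value $y$ in $J_k$.
Put $q_y=\max_kh_{k,y}$ and $Q=\sum_yq_y$.
Keep only the guesses with
\begin{equation}
\label{eq:guess}
\sum_yh_{k,y}=|J_k|\ \text{ for all }k,\qquad\sum_{k,y}y\,h_{k,y}=5msw,\qquad Q\le5|J|/w.
\end{equation}
There are $2^{O(s^4\log m)}=2^{o(m)}$ guesses.

\begin{lemma}
\label{lem:balance}
For every solution, some assignment of the chunks makes the true counts $h_{k,y}$ satisfy~\eqref{eq:guess}.
\end{lemma}

\begin{proof}
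Only the last condition needs proof.
Assign the chunks independently and uniformly, and let $h_y$ be the total number of comparisons of value $y$.
Each $h_{k,y}$ has mean $h_y/w$ and variance at most $w^4c^2/w$.
Hence
\[
\mathbb E\,q_y\le\frac{h_y}{w}+\Big(\sum_k\operatorname{Var}h_{k,y}\Big)^{1/2}\le\frac{h_y}{w}+w^2c=\frac{h_y}{w}+\frac{2|J|}{w^2}.
\]
Summing over the $w+1\le2w$ values of $y$ gives $\mathbb E\,Q\le5|J|/w$.
\qed
\end{proof}

\paragraph{Agents.}
For each guess we define a symmetric FOHG $H$.
Its agent set $R$ consists of $K=2+2w+21s$ columns $V_1,\dots,V_K$, in this order:
\begin{enumerate}
\item A column of $m+Q$ \textit{hubs}.
\item $w$ \textit{token columns}. The $k$th has a \textit{token} for each $j\in J_k$, has $q_y-h_{k,y}$ \textit{spares} with label $y$ for each $y$, and has $m$ \textit{blanks}. Its size is $m+Q$.
\item $w$ columns of \textit{padding} agents. The $y$th has size $m+\sum_{y'\ge y}q_{y'}$.
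\item The anchor, symbol, and listener columns.
\end{enumerate}
Since $wQ\le50ms$, we have $|R|=O(ms)$.

\paragraph{Friendships.}
Every hub is a friend of every non-hub.
A listener $\ell(\beta,\varphi)$ whose comparison is $j\in J_k$ is also a friend of:
\begin{itemize}
\item all padding agents and all anchors;
\item all symbol agents counted by $\varphi$;
\item token $j$, and all tokens and spares outside the $k$th token column.
\end{itemize}
All other pairs are enemies.

\paragraph{Guards.}
We use five families.
\begin{description}
\item[(G1)] $(t,V_t)$ for $1\le t\le K$, and $(K+1,\emptyset)$.
\item[(G2)] For each token column, $(K,Y)$, where $Y$ is its set of blanks.
\item[(G3)] For each token column and $1\le y\le w$, $(1+w+y,Y)$, where $Y$ is that column without its spares of label less than $y$.
\item[(G4)] For each listener column, bit index $e$, and $b\in\{0,1\}$, $(K,Y)$, where $Y$ consists of the anchors whose bag has $e$th bit $b$ and the listeners of that column whose bag has $e$th bit $1-b$.
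\item[(G5)] For each pattern $(p,a,p',a')$, $(K,Y)$, where $Y$ consists of the anchors of bags that do not forbid it, the symbol agents at $p$ with symbol other than $a$, and those at $p'$ with symbol other than $a'$.
\end{description}
There are $O(s^4\log m)$ guards.

\begin{lemma}
\label{lem:sound}
If some partition of $H$ obeys all guards and no listener deviates in it, then the instance has a solution.
\end{lemma}

\begin{proof}
By (G1), a coalition of size $t$ has $t\le K$ and meets the disjoint sets $V_1,\dots,V_t$.
So it has exactly one agent from each of them.
Consequently exactly $|V_t|$ coalitions have size at least $t$.
The partition thus consists of $m$ \textit{long rows} of size $K$ and, for each $y\in\{0,\dots,w\}$, of $q_y$ \textit{short rows} of size $1+w+y$.
We call $y$ the \textit{level} of such a row and of its members.

By (G2), the long rows use up all blanks, so all tokens and spares lie in short rows.
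By (G4), the long row with the anchor of $\beta$ contains exactly the listeners of $\beta$.
By (G5), the string $x^\beta$ that it spells has no pattern forbidden by $\beta$.

Let $z_j$ be the level of token $j$.
The levels of all tokens and spares sum to $w\sum_yyq_y$.
By (G3), the level of a spare is at most its label, and by~\eqref{eq:guess} the labels sum to $w\sum_yyq_y-5msw$.
Therefore
\begin{equation}
\label{eq:levels}
\sum_{j\in J}z_j\ge5msw.
\end{equation}

Consider a listener $\ell(\beta,\varphi)$ with comparison $j$.
In its own row its friends are one hub, $w$ padding agents, one anchor, and $\varphi(x^\beta)$ symbol agents.
The blanks there are enemies, so its threshold is $w+2+\varphi(x^\beta)$.
The only row in which it has no enemy is the short row containing token $j$, of size $1+w+z_j$.
Hence
\begin{equation}
\label{eq:listen}
\ell(\beta,\varphi)\text{ does not deviate}\iff z_j\le\varphi(x^\beta).
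\end{equation}
Summing over all listeners and using~\eqref{eq:sum} gives $2\sum_jz_j\le10msw$.
By~\eqref{eq:levels}, every inequality in this sum is an equality.
So $\varphi(x^\beta)=z_j=\varphi(x^{\beta^\varphi})$ for every comparison, and the strings form a solution.
\qed
\end{proof}

\begin{lemma}
\label{lem:complete}
If the instance has a solution, then for some guess $H$ has an IS partition into long and short rows that obeys all guards.
\end{lemma}

\begin{proof}
Use the true counts $\mu$ and the guess from Lemma~\ref{lem:balance}.
The long row of $\beta$ receives a hub, blanks, padding agents, the anchor and listeners of $\beta$, and symbol agents spelling $x^\beta$.
Each of the $q_y$ short rows of level $y$ receives a hub and one agent from each of the first $y$ padding columns.
From the $k$th token column, these rows receive the $h_{k,y}$ tokens with $y_j=y$ and the $q_y-h_{k,y}$ spares with label $y$, one per row.
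This uses every agent and obeys (G1)--(G5).

Every agent has a friend in its row, so nobody deviates to $\emptyset$.
A hub has an enemy in every other row, namely that row's hub.
An agent who is neither a hub nor a listener also has an enemy in every other row, namely its member of the first token column.
No listener deviates, by~\eqref{eq:listen}.
\qed
\end{proof}

Now apply Lemma~\ref{lem:ladder}, giving the guards the indices $K+3,K+4,\dots,L$.
Then $L=O(s^4\log m)$, so the ladder adds $O(L^2)=O(m)$ agents.
Since $n\ge m$ and $\eta\le\varepsilon/5$, it has fewer than $n^\varepsilon$ stranger pairs for large $m$.
By Lemmas~\ref{lem:sound} and~\ref{lem:complete}, some listed ladder game has an N-IS partition exactly when the instance has a solution.
\qed

\subsection{Proof of Theorem~\ref{thm:cis}}

Use the same guesses, the same $H$, and the same guards.
Whenever $i$ is a friend of a listener $\ell$ in $H$, let $i$ instead regard $\ell$ as a stranger, while $\ell$ still regards $i$ as a friend.
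No two listeners are friends, so this is well defined, and no listener is ever held.
A listener's profitable accepted moves within a partition of $R$ are the same as in $H$.

A \textit{star} is a set of new agents in which one member, the center, regards the others as friends.
Add stars $D_1,\dots,D_K$ with $|D_t|=t$, and put $D_0=\emptyset$.
For each guard $(t,Y)$ add another star of size $t$, whose center is a mutual stranger of all of $R\setminus Y$.
The center of every star of size $t$ is also a mutual stranger of all of $D_{t-1}$.
All other new relations are enmity.
This adds $O(s^5\log m)=O(m)$ agents, and no center is ever held.

Take an N-CIS partition.
We show by induction on $t$ that every star of size $t$ is a coalition.
Its center has an accepted move to $D_{t-1}$ with utility $n(t-1)$.
The center has only $t-1$ friends, so it attains this utility only when its coalition is exactly its star.

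The center for a guard $(t,Y)$ has a profitable accepted move to a coalition $C\subseteq R$ exactly when $C\cap Y=\emptyset$ and $|C|\ge t$.
So the partition of $R$ obeys all guards, and no listener deviates in it.
Lemma~\ref{lem:sound} gives a solution.

Conversely, add all stars to the partition from Lemma~\ref{lem:complete}.
The non-centers of stars are held.
So are the non-listeners in $R$, because each is in a mutual friendship within its row.
The center of a star of size $t$ is accepted by no other star except $D_{t-1}$, where it gains nothing.
It has no profitable accepted move to a row, since the guards are obeyed.
A listener has no profitable accepted move within $R$.
Only stars of size one can accept it, and it already has at least three friends in its row.
No center or listener gains by moving to $\emptyset$.
Hence the partition is N-CIS.
\qed

\subsection{Proof of Theorem~\ref{thm:ns}}

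Guess only $\mu$, and let $R$ consist of the anchor, symbol, and listener columns.
Let $P_\beta$ consist of the anchor and the $20s$ listeners of bag $\beta$.
There are no strangers, and every relation not listed below is enmity.
\begin{itemize}
\item A symbol agent regards all anchors as friends.
\item Each member of $P_\beta$ regards the other members of $P_\beta$ as friends.
\item Listener $\ell(\beta,\varphi)$ also regards as friends the $20s$ listeners of $\beta^\varphi$ and the symbol agents counted by $\varphi$.
\end{itemize}

A \textit{cap} $(\kappa,Y)$, with $\kappa\in\{1,2\}$ and $Y\subseteq R$, requires every coalition to contain at most $\kappa$ members of $Y$.
We use three families.
\begin{description}
\item[(C1)] $(1,Y)$ for each symbol column $Y$.
\item[(C2)] For each ordered pair $(U,U')$ of anchor or listener columns, possibly equal, and each bit index $e$, the cap $(1,Y)$. Here $Y$ consists of the members of $U$ whose bag has $e$th bit 0 and the members of $U'$ whose bag has $e$th bit 1.
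\item[(C3)] For each pattern $(p,a,p',a')$, the cap $(2,Y)$. Here $Y$ consists of the anchors of bags that forbid it and the symbol agents of types $(p,a)$ and $(p',a')$.
\end{description}

To enforce them, add an agent $z$ with no friends.
For each cap $(\kappa,Y)$, add a gadget of $\kappa+1$ mutual friends, with two distinguished members $c$ and $g$.
Agent $g$ also regards $Y$ as friends.
If $\kappa=1$, agent $c$ also regards $z$ as a friend.
If $\kappa=2$, it also regards as friends both members of one fixed gadget with $\kappa=1$.
This adds $O(s^4\log m)=O(m)$ agents.

In an NS partition $z$ is alone.
First for $\kappa=1$ and then for $\kappa=2$, each $c$ has a move with utility $\kappa n$, which forces its gadget to be a coalition.
Once $\{z\}$ and the gadgets are coalitions, the only added agents who can have profitable moves are the agents $g$.
Such an agent has one exactly when its cap is violated.
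Agents of $R$ have no friends outside $R$.
So we seek an NS partition of $R$ that respects all caps.

Take such a partition.
By (C2), no coalition meets two different sets $P_\beta$.
Every symbol agent is with an anchor, since otherwise it would move to one.
By (C1), each of the $m$ anchors is therefore with exactly one agent from each symbol column.
By (C3), the string $x^\beta$ spelled with the anchor of $\beta$ has no pattern forbidden by $\beta$.

Suppose a listener of $\beta$ lies in a coalition $C$ without its anchor.
Then $C$ has no anchor and hence no symbol agent, so $C\subseteq P_\beta$.
Let $A$ be the part of $P_\beta$ in the anchor's coalition.
Stability of the listener requires $|C|-1\ge|A|$, and stability of the anchor requires $|A|-1\ge|C|$.
This is impossible, so each coalition consists of one set $P_\beta$ and the symbol agents spelling $x^\beta$.

Listener $\ell(\beta,\varphi)$ has $20s+\varphi(x^\beta)$ friends in its own coalition and $20s+\varphi(x^{\beta^\varphi})$ in that of $\beta^\varphi$.
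Thus $\varphi(x^\beta)\ge\varphi(x^{\beta^\varphi})$.
Listener $\ell(\beta^\varphi,\varphi)$ gives the reverse inequality, so the strings form a solution.

Conversely, given a solution, guess $\mu$ correctly and form these $m$ coalitions, which have equal size and respect all caps.
An anchor is with all its friends.
A symbol agent who changes coalition keeps one friend and gains an enemy.
A listener who moves to the coalition of $\beta^\varphi$ keeps its number of friends and gains an enemy, and in any other coalition it has at most $w<20s$ friends.
Every agent of $R$ has positive utility, so none prefers to be alone.
Hence the partition is NS.
\qed

\end{document}
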